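# Noise-induced memory in finite-$N$ consensus-based optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consensus-Based Optimization (CBO) stores nothing about the past, and its best agent may move uphill. We ask how much of the best value found so far a swarm of $N$ agents can lose. Without noise it can lose everything it has gained, however large the weight parameter $\alpha$ is. With independent noise of any fixed strength, the loss on a bounded time interval vanishes as $\alpha\to\infty$. For isotropic noise and an arbitrary Lipschitz objective the loss is $O(\ln\alpha/\alpha)$, and this order is attained. For anisotropic noise and $C^2$ objectives we obtain a polynomial rate. If the drift is strong enough to force consensus, the limit point is therefore asymptotically as good as the best point that any agent has ever visited. The proofs rest on the observation that finite-$N$ CBO is a Girsanov perturbation of a reversible diffusion, with a bound that depends neither on the objective nor on $\alpha$.

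## 1 Introduction

### 1.1 Outline

Many metaheuristics for the global minimization of a function $f:\mathbb R^D\to\mathbb R$ keep a record of the best point they have seen. Particle Swarm Optimization, for instance, steers its agents toward that record. Consensus-Based Optimization (CBO) [19, 6] dispenses with it. Its $N$ agents are attracted by the weighted mean of their current positions,

$$\nu_f^\alpha(Z_t)=\frac{\sum_{m=1}^N Z_t^m\,e^{-\alpha f(Z_t^m)}}{\sum_{m=1}^N e^{-\alpha f(Z_t^m)}},$$

and solve the stochastic differential equation (SDE)

$$dZ_t^n=-\lambda\big(Z_t^n-\nu_f^\alpha(Z_t)\big)\,dt+\sigma\,\Sigma\big(Z_t^n-\nu_f^\alpha(Z_t)\big)\,dW_t^n,\qquad n=1,\dots,N. \tag{1.1}$$

Here $\alpha,\lambda,\sigma>0$, and the $W^n$ are independent $D$-dimensional Brownian motions. The noise is *isotropic* if $\Sigma(v)=\|v\|I_D$ and *anisotropic* [7] if $\Sigma(v)=\operatorname{diag}(v)$.

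Most convergence results for (1.1) pass through the mean-field limit [10, 2, 11]. There $N$ is chosen after $\alpha$, and in [10] the constant of the mean-field approximation is exponential in $\alpha$. The direct error estimates for finite $N$ in [13, 14, 17] need well-prepared initial data, a requirement that becomes restrictive as $\alpha$ grows. Choi and Koo [8] avoid it for the noise-free system in dimension one. Göttlich, Heieck and Neuenkirch [12] study stability for finite $N$ and finite $\alpha$ without structural assumptions on $f$, and leave the description of the limit point open.

We work in the setting of [12] and ask: *can the swarm forget a good point after one of its agents has visited it?*

Memory has so far been obtained by changing the model. One can add record variables [20, 16, 1]. In discrete time one can also replace $\nu_f^\alpha$ by the best agent, which makes the best value monotone by construction [5, Proposition 3.1]. For (1.1) there is no such monotonicity. A clear leader nearly coincides with $\nu_f^\alpha$ and hardly moves. But every change of leader passes through a tie, and during a tie between distant agents both have drift and noise of order one, whatever the size of $\alpha$. To our knowledge, the accumulated effect of these ties has not been studied.

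We treat the deterministic and the stochastic system in turn.

- In Section 2 we show that the system with $\sigma=0$ does forget. For an open set of initial data, two agents pass through global minimizers and then end up at the level where the better of them started (Theorem 2.2).

- In Section 3 we show that every $\sigma>0$ prevents this. On a bounded time interval, the best current value exceeds the best past value by $O(\ln\alpha/\alpha)$ for isotropic noise (Theorem 3.5). For anisotropic noise the excess is $o(\alpha^{-\gamma})$ for each $\gamma<1/10$ (Theorem 3.7). No relation between $\lambda$ and $\sigma$ is needed. Under a condition on $\lambda/\sigma^2$ that involves neither $f$ nor $\alpha$, the agents have a common limit $Z_\infty$, and
$$f(Z_\infty)-\inf_{t\ge0}\,\min_{n}f(Z_t^n)\longrightarrow0\quad\text{in probability as }\alpha\to\infty$$
with $N$ fixed (Theorem 3.9). The order $\ln\alpha/\alpha$ is optimal (Theorem 3.10).

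### 1.2 Notation

Throughout, $N\ge2$, $k=ND$, and $f$ is at least locally Lipschitz. We write $\|\cdot\|$ for the Euclidean norm and $B_r(z)$ for a ball, with $B_r=B_r(0)$. For $z=(z^1,\dots,z^N)\in\mathbb R^k$ let

$$w_n=e^{-\alpha f(z^n)},\qquad S=\sum_n w_n,\qquad a_n=\frac{w_n}{S},\qquad \nu=\sum_n a_nz^n,\qquad v^n=z^n-\nu .$$

The best value in the swarm is $F(z)=\min_n f(z^n)$, and $\operatorname{diam}(z)=\max_{n,m}\|z^n-z^m\|$. Thus

$$e^{-\alpha F}\le S\le Ne^{-\alpha F},\qquad \|v^n\|\le\operatorname{diam}(z)\le2\|z\|. \tag{1.2}$$

The coordinates of $\mathbb R^k$ are indexed by $i=(n,d)$, and $v^i$ is the $d$-th component of $v^n$. Constants $C$ may change from line to line and never depend on $\alpha$.

## 2 Purely Deterministic System

We first make precise what it means to forget.

**Definition 2.1 (Setback).** The *setback* of a path $(z_t)$ in $\mathbb R^k$ up to time $T$ is

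$$\mathcal R_T=\sup_{0\le s\le t\le T}\big(F(z_t)-F(z_s)\big),\qquad \mathcal R_\infty=\sup_{T>0}\mathcal R_T .$$

If all agents converge to one point $z_\infty\in\mathbb R^D$, then

$$0\le f(z_\infty)-\inf_{t\ge0}\,\min_n f(z^n_t)\le\mathcal R_\infty. \tag{2.1}$$

### 2.1 System Description

For $\sigma=0$ the system reads $\dot X^n_t=-\lambda v^n(X_t)$. All differences $X^n_t-X^m_t$ decay like $e^{-\lambda t}$; see [12, Theorem 2.9]. By (1.2) the velocities are integrable, so the agents have a common limit $X_\infty$.

Let $N=2$. The agents stay on the line through their initial positions. We write this line as $\{p+s\xi:s\in\mathbb R\}$, where $\xi$ is the unit vector pointing from $X_0^1$ to $X^2_0$ and $p\perp\xi$. Let $s^1_t,s^2_t,s_\infty$ be the coordinates of the agents and of their limit, and put

$$g(s)=f(p+s\xi),\qquad G(s)=\int_0^se^{-\alpha g(r)}\,dr .$$

Since $\sum_nw_nv^n=0$, the sum $G(s_t^1)+G(s_t^2)$ is constant in time. Hence

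$$2G(s_\infty)=G(s_0^1)+G(s_0^2). \tag{2.2}$$

### 2.2 Loss of the Best Value

Take $f(x)=(\|x\|^2-1)^2$. If $\|p\|<1$, then $g(s)=(s^2-c^2)^2$ with $c=(1-\|p\|^2)^{1/2}$. The conditions

$$\|p\|<1,\qquad c<-s_0^1<s_0^2<\sqrt2\,c$$

define a nonempty open set $\mathcal O$ of initial data. On this set $F(X_0)=g(s^1_0)\in(0,c^4)$.

Because $G$ is odd, (2.2) and Laplace's method give, as $\alpha\to\infty$,

$$\frac1\alpha\ln\big(2G(s_\infty)\big)=\frac1\alpha\ln\int_{-s_0^1}^{s_0^2}e^{-\alpha g(r)}\,dr\longrightarrow-F(X_0).$$

On $[0,c]$ the function $g$ decreases strictly from $c^4$ to $0$. Hence $\alpha^{-1}\ln G(s)\to-g(s)$ for each $s\in(0,c)$. Since $G$ is increasing, $s_\infty$ converges to the unique $s_*\in(0,c)$ with $g(s_*)=F(X_0)$. On their way to $s_\infty$ the agents cross $-c$ and $c$, where $g$ vanishes. This proves the following result.

**Theorem 2.2 (Forgetting in the Deterministic System).** *Let $\sigma=0$, $N=2$, $D\ge1$ and $f(x)=(\|x\|^2-1)^2$. For every $X_0\in\mathcal O$ and all large $\alpha$, both agents pass through a global minimizer of $f$. Nevertheless,*

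$$\lim_{\alpha\to\infty}f(X_\infty)=F(X_0)>0 .$$

*In particular, $\liminf_{\alpha\to\infty}\mathcal R_\infty\ge F(X_0)$.*

Since $\|X_t^n-X_\infty\|\le Ce^{-\lambda t}$, the setback $\mathcal R_T$ also stays away from zero for every sufficiently large fixed $T$.

## 3 Stochastic System

From now on $\sigma>0$. In coordinates, (1.1) becomes

$$dZ^i_t=-\lambda v^i(Z_t)\,dt+q_i(Z_t)\,dW_t^i,\qquad q_i=\begin{cases}\sigma\|v^n\|&\text{(isotropic)},\\ \sigma|v^i|&\text{(anisotropic)},\end{cases} \tag{3.1}$$

where $i=(n,d)$. The absolute value in the second case changes neither the generator nor the law. For $D=1$ the two models coincide.

The coefficients are locally Lipschitz, and by (1.2) they are bounded by $C\|z\|$. So there is a unique global solution, and it is a Markov process. For $p\ge2$, $s\le T$ and $h\le1$, the standard moment estimates read

$$\mathbb E\sup_{t\le T}\|Z_t\|^p\le Ce^{CT}\,\mathbb E\|Z_0\|^p,\qquad \mathbb E\sup_{s\le t\le s+h}\|Z_t-Z_s\|^p\le Ce^{CT}h^{p/2}\,\mathbb E\|Z_0\|^p, \tag{3.2}$$

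with $C=C(p,N,D,\lambda,\sigma)$. The same estimates hold for the processes (3.4) below.

### 3.1 System Description

Our starting point is the pairwise form of the interaction used in [12, (3.3)]. After multiplication by $S$ it reads

$$S\,v^n=\sum_{m\ne n}w_m\,(z^n-z^m).$$

The weight $w_n$ does not appear on the right. Hence $Sv^n$ is an *affine* function of $z^n$, with derivative $S(1-a_n)I_D$. For both types of noise we obtain

$$\frac1{2S^2}\,\partial_i\big(S^2q_i^2\big)=\sigma^2(1-a_n)\,v^i. \tag{3.3}$$

No derivative of $f$ and no factor $\alpha$ appears in this identity. It leads us to compare $Z$ with solutions of

$$dY^i_t=c_n(Y_t)\,v^i(Y_t)\,dt+q_i(Y_t)\,dW_t^i. \tag{3.4}$$

**Lemma 3.1 (Change of Drift).** *Let $c_n:\mathbb R^k\to[0,\sigma^2]$ be locally Lipschitz, and let $Y_0$ and $Z_0$ have the same law. Then for every Borel set $A\subset C([0,T];\mathbb R^k)$,*

$$\mathbb P(Z\in A)\le e^{k(\lambda/\sigma+\sigma)^2T/2}\;\mathbb P(Y\in A)^{1/2}.$$

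*Proof.* Put $\beta_i=-(\lambda+c_n)v^i/q_i$, with $0/0=0$. Since $q_i\ge\sigma|v^i|$, we have $|\beta_i|\le\lambda/\sigma+\sigma$. Let $\mathcal E$ be the stochastic exponential of $\int\beta(Y)\cdot dW$ at time $T$. By Girsanov's theorem and uniqueness in law, $\mathbb P(Z\in A)=\mathbb E[\mathcal E\,\mathbf 1_A(Y)]$. Now use $\mathbb E\,\mathcal E^2\le e^{k(\lambda/\sigma+\sigma)^2T}$ and the Cauchy–Schwarz inequality. ∎

We call the solution of (3.4) with $c_n=\sigma^2(1-a_n)$ the *reversible system*. By (3.3) its generator has the divergence form

$$\mathcal L\varphi=\frac1{2S^2}\sum_i\partial_i\big(S^2q_i^2\,\partial_i\varphi\big). \tag{3.5}$$

**Lemma 3.2 (Density Bound).** *Let $Y$ be the reversible system. If the law of $Y_0$ is dominated by $c\,S^2dz$ for a constant $c$, then so is the law of every $Y_t$.*

*Proof.* Fix $0\le\varphi\in C_c^\infty$, a radius $R>0$, and a cutoff $0\le\chi\in C_c^\infty$ equal to $1$ on $B_{R+1}$. In (3.5), replace $f$ by its mollification at scale $\kappa$, and then replace $q_i^2$ by $\chi^2(q_i^2+\kappa^2)$. Denote the new sum of weights by $S_\kappa$.

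The resulting operator generates an SDE with smooth, compactly supported coefficients. Let $P^\kappa_t$ be its semigroup. Then $P^\kappa_t\varphi$ is a smooth solution of the backward equation, supported in a fixed compact set. The divergence form gives

$$\int P_t^\kappa\varphi\;S_\kappa^2\,dz=\int\varphi\,S_\kappa^2\,dz .$$

On $B_{R+1}$ the new drift is $\sigma^2(1-a_n)v^i+\kappa^2\partial_i\ln S_\kappa$, formed with the mollified objective. As $\kappa\to0$, the drift and diffusion coefficients converge uniformly on this ball to those of $Y$, which are Lipschitz there. By Gronwall's lemma the solutions converge in probability until one of them leaves the ball. Therefore

$$\liminf_{\kappa\to0}P_t^\kappa\varphi(z)\ge\mathbb E_z\Big[\varphi(Y_t);\ \sup_{s\le t}\|Y_s\|<R\Big].$$

Fatou's lemma and $R\to\infty$ yield $\int\mathbb E_z[\varphi(Y_t)]\,S^2dz\le\int\varphi\,S^2dz$, which implies the claim. ∎

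By (1.2), $S^2$ is comparable to $e^{-2\alpha F}$. A swarm whose law is spread out is thus unlikely to climb above its *initial* level. This does not yet bound the setback. After a descent, Lemma 3.2 allows the density to be exponentially large in $\alpha$, and so concentrated a law could climb back. The next two subsections rule this out.

### 3.2 Memory under Isotropic Noise

Let the noise be isotropic, and let $f$ be $L$-Lipschitz with $L>0$. For any $x_0\in\mathbb R^D$, the points $\alpha L(Z_t^n-x_0)$ solve (3.1) with weight parameter $1$ and the $1$-Lipschitz objective $\alpha f(x_0+\cdot/(\alpha L))$. This rescaling multiplies the setback by $\alpha$. We therefore assume $\alpha=L=1$ until the statement of Theorem 3.5. In this subsection, constants depend only on $N,D,\lambda,\sigma$.

The influence of an agent on $\nu$ through its weight is proportional to $\|v^n\|$, which is also the size of its noise.

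**Lemma 3.3 (Sensitivity of the Consensus Point).** *If $\|z-y\|\le1$, then*

$$\|\nu(z)-\nu(y)\|\le\|z-y\|+6\,\Gamma(z,y),\qquad \Gamma(z,y)^2:=\sum_n\|v^n(y)\|^2\|z^n-y^n\|^2 .$$

*Proof.* Since $\sum_na_n(y)v^n(y)=0$, we have

$$\nu(z)-\nu(y)=\sum_na_n(z)(z^n-y^n)+\frac{S(y)}{S(z)}\sum_na_n(y)\Big(\frac{w_n(z)}{w_n(y)}-1\Big)v^n(y).$$

Here $S(y)/S(z)\le e$ and $|w_n(z)/w_n(y)-1|\le2\|z^n-y^n\|$. Since $2e<6$, the claim follows. ∎

This allows us to spread out a deterministic starting point at small cost, although the diffusion is degenerate. We use a generalized coupling in the sense of [15, 4].

**Lemma 3.4 (Ascent between Two Times).** *For all $z\in\mathbb R^k$ and $t,u,R\ge0$,*

$$\mathbb P_z\big(F(Z_t)\ge F(z)+u+1,\ \|Z_t-z\|\le R\big)\le Ce^{Ct}(R+1)\,e^{-2u/(k+2)} .$$

*Proof.* Put $r=(R+1)e^{-2u/(k+2)}$. We may assume $r<1$. Let $\tilde Z_0$ be uniform on $B_r(z)$ and independent of $W$. With $\delta=Z-\tilde Z$ and a constant $K$ chosen below, let

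$$d\tilde Z^n=-\lambda v^n(\tilde Z)\,ds+\sigma\|v^n(\tilde Z)\|\,(dW^n+h^n\,ds),\qquad h^n=\frac K\sigma\,\|v^n(\tilde Z)\|\,\delta^n\,\mathbf 1_{\{s<\tau\}} .$$

Here $\tau$ is the first time at which $\|\delta_s\|$ or $\int_0^s\|h\|^2$ reaches $1$. The pair is well defined, since the coefficients are locally Lipschitz and $\tilde Z$ stays within distance $1$ of $Z$ until $\tau$.

Write $\Gamma=\Gamma(Z,\tilde Z)$. Before $\tau$, Lemma 3.3 gives

$$\sum_n\|v^n(Z)-v^n(\tilde Z)\|^2\le C\big(\|\delta\|^2+\Gamma^2\big).$$

By Itô's formula, the drift of $\|\delta\|^2$ is then at most $C_1(\|\delta\|^2+\Gamma^2)-2K\Gamma^2$, where $C_1$ does not depend on $K$. We take $K=C_1$ and apply Itô's formula to $e^{-Ks}\|\delta_s\|^2$. This yields

$$\mathbb E\|\delta_{t\wedge\tau}\|^2+K\,\mathbb E\int_0^{t\wedge\tau}\Gamma^2\,ds\le e^{Kt}r^2 .$$

Before $\tau$ we have $\|h\|=K\Gamma/\sigma$. Together with Markov's inequality, this gives

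$$\mathbb P(\tau\le t)+\mathbb E\int_0^t\|h\|^2\,ds\le Ce^{Ct}r^2. \tag{3.6}$$

Since $\int\|h\|^2\le1$, Girsanov's theorem provides a measure $\mathbb Q$ under which $W+\int h\,ds$ is a Brownian motion on $[0,t]$. Under $\mathbb Q$, the process $\tilde Z$ solves (3.1) with the uniform initial law on $B_r(z)$. The relative entropy of $\mathbb P$ with respect to $\mathbb Q$ equals $\frac12\mathbb E\int_0^t\|h\|^2ds$. By Pinsker's inequality and (3.6), the two measures differ by at most $Ce^{Ct}r$ in total variation.

If the event in the lemma occurs and $\tau>t$, then $\tilde Z_t$ belongs to

$$A=\{y:\ \|y-z\|\le R+1,\ F(y)\ge F(z)+u\}.$$

We have $S\ge e^{-F(z)-1}$ on $B_r(z)$ and $S\le Ne^{-F(z)-u}$ on $A$. Lemmas 3.1 and 3.2 therefore give

$$\mathbb Q(\tilde Z_t\in A)\le e^{Ct}\Big(e^2N^2e^{-2u}\Big(\frac{R+1}r\Big)^k\Big)^{1/2}=eN\,e^{Ct}e^{-2u/(k+2)}\le Ce^{Ct}r .$$

Adding $\mathbb P(\tau\le t)$ and the total variation error completes the proof. ∎

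We now pass from one pair of times to all pairs. Let $\varepsilon\in(0,1)$, $T\ge1$ and $\Lambda=2+\operatorname{diam}(z)$. After a translation, $\|z\|\le\sqrt N\Lambda$. Consider the grid $t_j=jT/M$ with $M=\lceil C_2e^{C_2T}\Lambda^4/\varepsilon\rceil$. By (3.2) with $p=4$, the event

$$\sup_{t\le T}\|Z_t\|\le M,\qquad \max_{j<M}\ \sup_{t_j\le t\le t_{j+1}}\|Z_t-Z_{t_j}\|\le1 \tag{3.7}$$

fails with probability at most $Ce^{CT}\Lambda^4(M^{-4}+T^2/M)$. This is at most $\varepsilon/2$ if $C_2$ is large.

Next, apply the Markov property at each $t_j$ together with Lemma 3.4 for $R=2M$. The probability that (3.7) holds and $F(Z_{t_l})\ge F(Z_{t_j})+u+1$ for some $j<l$ is at most

$$Ce^{CT}M^3e^{-2u/(k+2)} .$$

This is at most $\varepsilon/2$ for $u=C_3(T+\ln(\Lambda/\varepsilon))$ with $C_3$ large. Outside the two exceptional events, $\mathcal R_T\le u+3$. The case $T<1$ follows from $T=1$, because $\ln(\Lambda/\varepsilon)\ge\ln2$. Undoing the rescaling, we arrive at our first main result.

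**Theorem 3.5 (Memory under Isotropic Noise).** *Let $\lambda,\sigma>0$. There is a constant $C=C(N,D,\lambda,\sigma)$ such that, for every $L$-Lipschitz $f$, every starting point $z\in\mathbb R^{ND}$, all $\alpha,T>0$ and all $\varepsilon\in(0,1)$, the isotropic system satisfies*

$$\mathbb P_z\left(\mathcal R_T\le\frac C\alpha\Big(T+\ln\frac{2+\alpha L\operatorname{diam}(z)}\varepsilon\Big)\right)\ge1-\varepsilon .$$

For fixed $\lambda$ and $\sigma$, all constants in the proof grow at most polynomially in $N$ and $D$. If $f$ is only locally Lipschitz, (3.2) lets us modify it outside a large ball that does not depend on $\alpha$. Then $\alpha\mathcal R_T/\ln\alpha$ is still bounded in probability as $\alpha\to\infty$. This applies in particular to the example of Theorem 2.2.

### 3.3 Memory under Anisotropic Noise

For anisotropic noise the coupling breaks down. A coordinate of an agent may carry no noise and still act strongly on $\nu$ through the weight of that agent. We use an entropy argument instead, which applies to reversible diffusions with a *diagonal* diffusion matrix, however small its entries are. It combines a commutator estimate in the spirit of [9, 18] with an average over many scales, a device familiar from [3].

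**Lemma 3.6 (Ascent of Diagonal Reversible Diffusions).** *Let $\mathbb T$ be a flat $k$-dimensional torus of side length at least $4$, and let $\Lambda\ge3$. Let $V,q_1,\dots,q_k$ be smooth functions on $\mathbb T$ with*

$$0<q_i\le C_0,\qquad |V|,\ \|\nabla V\|,\ \|\nabla q_i\|\le\Lambda,\qquad\|\nabla^2V\|\le\Lambda^2 .$$

*Let $Y$ have generator $\frac12e^{V}\sum_i\partial_i(e^{-V}q_i^2\partial_i\,\cdot\,)$ and an initial density bounded by $e^\Lambda$. Then for $\zeta>0$, $s\ge0$ and $\theta\in(0,1]$,*

$$\mathbb E\big(V(Y_{s+\theta})-V(Y_s)\big)_+\le C\Lambda^\zeta\big(1+\Lambda^{3/4}\theta^{1/4}\big),$$

*where $C$ depends only on $\mathbb T$, $C_0$ and $\zeta$.*

*Proof.* **Step 1: reduction to one level.** Let $\rho_t$ be the density of $Y_t$. Since $e^{-V}$ is invariant, upper bounds on $\rho_te^V$ propagate in time. In particular, $\rho_se^V\le e^{2\Lambda}$.

Split according to the events $\{b-1<V(Y_s)\le b\}$ with $b\in\mathbb Z$. At most $2\Lambda+2$ of them are nonempty. Those of probability less than $e^{-\Lambda}$ contribute at most $2\Lambda(2\Lambda+2)e^{-\Lambda}\le C$ in total. We condition on one of the others and restart time at $s$. It then suffices to bound $\mathbb E(V(Y_\theta)-b)_+$ under the assumptions

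$$\rho_te^V\le e^{3\Lambda}\ \text{ for all }t\ge0,\qquad V\le b\ \text{ on }\operatorname{supp}\rho_0 .$$

**Step 2: Fisher information.** For $t>0$ the density is smooth and positive, and it solves

$$\partial_t\rho=\frac12\sum_i\partial_i(q_i^2g_i\,\rho),\qquad g_i:=\partial_i\ln(\rho e^V).$$

Put $G_i=(q_ig_i)(Y_t)$. The entropy $\int\rho\ln(\rho e^V)$ has time derivative $-\frac12\sum_i\mathbb EG_i^2$. It takes values in $[-\Lambda-\ln|\mathbb T|,\,3\Lambda]$. Hence

$$\sum_i\int_0^\theta\mathbb EG_i^2\,dt\le C\Lambda. \tag{3.8}$$

**Step 3: a coarse-grained entropy.** Let $U$ be independent of $Y$, with density $\eta(x)\propto\exp(-1/(1-\|x\|^2))$ on the unit ball. All moments of $\nabla\ln\eta(U)$ are finite. For $0<r\le\Lambda^{-4}$, let $\bar\rho_t$ be the density of $\bar Y=Y_t+rU$, and define

$$\mathcal H_r(t)=\int\bar\rho_t\ln\big(1+\bar\rho_te^{V-b}\big).$$

We have $\bar\rho_0\le Cr^{-k}$, and $V\le b+1$ on the support of $\bar\rho_0$. Moreover, $\ln(1+xy)\ge(\ln y)_+-(\ln x)_-$ and $x(\ln x)_-\le1$ for $x,y>0$. Together with $|V(\bar Y)-V(Y_t)|\le1$, these bounds give

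$$\mathcal H_r(0)\le C\ln(1/r),\qquad \mathbb E(V(Y_\theta)-b)_+\le\mathcal H_r(\theta)+C. \tag{3.9}$$

The function $\mathcal H_r$ is continuous at $t=0$, since $\bar\rho_t\to\bar\rho_0$ uniformly.

Write $\bar{\mathbb E}$ for the conditional expectation given $\bar Y$, and let $\bar g_i=\partial_i\ln(\bar\rho e^V)(\bar Y)$. In what follows, $q_i$ and $g_i$ are evaluated at $Y_t$. Differentiating the convolution on either factor gives

$$\partial_i\ln\bar\rho(\bar Y)=\bar{\mathbb E}\big[\partial_i\ln\rho(Y_t)\big]=r^{-1}\,\bar{\mathbb E}\big[\partial_i\ln\eta(U)\big].$$

Consequently,

$$|\bar g_i-\bar{\mathbb E}g_i|\le\Lambda^2r\le1,\qquad \mathbb E|r\bar g_i|^p\le C_p\quad\text{for all }p\ge1. \tag{3.10}$$

The function $\Psi(x)=x\ln(1+x)$ satisfies $0\le x\Psi''(x)\le1$. Let $\omega\in[0,1]$ be the value of $x\Psi''(x)$ at $x=(\bar\rho e^{V-b})(\bar Y)$. Integration by parts yields

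$$\mathcal H_r'(t)=\frac12\sum_i\mathbb E[\omega\,\Xi_i],\qquad \Xi_i:=-\bar g_i\,\bar{\mathbb E}[q_i^2g_i].$$

**Step 4: entropy production at one scale.** Fix $i$ and drop it from the notation. Let $q_*$ be the minimum of $q$ over the closed ball of radius $r$ around $\bar Y$, and put $h=q-q_*$. Then

$$0\le h\le\min(q,2\Lambda r),\qquad 0\le q^2-q_*^2\le2hq .$$

Splitting $q^2=q_*^2+(q^2-q_*^2)$ and using (3.10), we get

$$\Xi\le-q_*^2\bar g^2+q_*^2|\bar g|+2|\bar g|\,\bar{\mathbb E}[h|G|]\le-\tfrac12q_*^2\bar g^2+\tfrac12C_0^2+2|\bar g|\,\bar{\mathbb E}[h|G|].$$

We distinguish two cases.

- If $q_*\ge\Lambda^2r$, then $h\le2q_*/\Lambda$. By Young's inequality, the last term is at most $\frac12q_*^2\bar g^2+8\Lambda^{-2}\,\bar{\mathbb E}G^2$.
- If $q_*<\Lambda^2r$, then $q\le\Lambda^3r$. Hence $h\le r/\Lambda+2\Lambda r\,\mathbf 1_{A_r}$, where $A_r=\{r/\Lambda<q\le\Lambda^3r\}$.

Together, the two cases give

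$$\mathbb E\,\Xi_+\le C+8\Lambda^{-2}\,\mathbb EG^2+2\Lambda^{-1}\,\mathbb E|r\bar g\,G|+4\Lambda\,\mathbb E\big[|r\bar g\,G|\,\mathbf 1_{A_r}\big].$$

By (3.10) and the Cauchy–Schwarz inequality, the third term is at most $C\Lambda^{-1}(\mathbb EG^2)^{1/2}$. The same bound holds for the part of the fourth term on which $|r\bar g|>\Lambda^\zeta$, by (3.10) with $p=2+4/\zeta$. Since $\Lambda^{-1}(\mathbb EG^2)^{1/2}\le1+\Lambda^{-2}\mathbb EG^2$, we conclude that

$$\mathcal H_r'(t)\le C+C\sum_i\Big(\Lambda^{-2}\,\mathbb EG_i^2+\Lambda^{1+\zeta}\,\mathbb E\big[|G_i|\,\mathbf 1_{A_{i,r}}\big]\Big). \tag{3.11}$$

**Step 5: averaging over scales.** Take $r_j=\Lambda^{-4j}$ for $j=1,\dots,J$. For fixed $i$ and $t$, the events $A_{i,r_j}$ are disjoint. Hence (3.8) implies

$$\sum_{j=1}^J\int_0^\theta\mathbb E\big[|G_i|\,\mathbf 1_{A_{i,r_j}}\big]\,dt\le\int_0^\theta\mathbb E|G_i|\,dt\le C(\Lambda\theta)^{1/2}.$$

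We integrate (3.11) over $[0,\theta]$, insert (3.8) and (3.9), and average over $j$. This yields

$$\mathbb E(V(Y_\theta)-b)_+\le CJ\ln\Lambda+\frac CJ\,\Lambda^{3/2+\zeta}\theta^{1/2}.$$

The choice $J=\lceil\Lambda^{3/4}\theta^{1/4}\rceil$ finishes the proof. ∎

We apply the lemma to the reversible system $Y$. Let $f\in C^2$, and let $Y_0$ have a density that does not depend on $\alpha$. By conditioning on an event of probability close to one, we may assume that this density is bounded and compactly supported. By (3.2), the event

$$\Omega_R=\Big\{\sup_{t\le T}\|Y_t\|<R\Big\}$$

has probability close to one, uniformly in $\alpha$, if $R$ is large. Fix such an $R\ge1$ with $Y_0\in B_R$. Constants may now also depend on $f$, $R$, $T$ and the initial law.

Let $\chi\geq0$ be a smooth cutoff that equals $1$ on $B_R$ and is supported in $B_{2R}$. Regard $[-3R,3R]^k$ as a torus. After mollifying $f$ at scale $\kappa\le1$, consider the functions

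$$V=-2\chi\ln S,\qquad (\chi^2q_i^2+\kappa^2)^{1/2}.$$

On $B_{2R}$ we have $|\ln S|+\|\nabla\ln S\|+\|\nabla v^n\|\le C\alpha$ and $\|\nabla^2\ln S\|\le C\alpha^2$ for $\alpha\geq1$. For large $\alpha$, the hypotheses of Lemma 3.6 therefore hold with $\Lambda=C\alpha$, uniformly in $\kappa$.

Let $\kappa\to0$ with $\alpha$ fixed. The coefficients of the associated SDE converge uniformly, and their limits are Lipschitz because $f\in C^2$. So the solutions converge, and the estimate of Lemma 3.6 passes to the limit process. By (3.5), that process agrees with $Y$ on $\Omega_R$.

Let $M=\lceil\alpha^{1/5}\rceil$ and $t_j=jT/M$. On $B_R$, (1.2) gives $2\alpha F-2\ln N\le V\le2\alpha F$. On $\Omega_R$, the setback of $Y$ thus satisfies

$$\mathcal R_T\le\frac{\ln N}\alpha+\frac1{2\alpha}\sum_{j<M}\big(V(Y_{t_{j+1}})-V(Y_{t_j})\big)_++C\max_{j<M}\ \sup_{t_j\le t\le t_{j+1}}\|Y_t-Y_{t_j}\| .$$

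Lemma 3.6 and (3.2) give, for all $\zeta>0$ and $p\ge2$,

$$\mathbb E[\mathcal R_T;\Omega_R]\le C\alpha^{\zeta-1}\big(M+\alpha^{3/4}M^{3/4}\big)+CM^{1/p-1/2}\le C\alpha^{-1/10}\big(\alpha^\zeta+\alpha^{1/(5p)}\big).$$

We take $\zeta$ small and $p$ large. Then $\alpha^\gamma\mathcal R_T\to0$ in probability for the process $Y$ whenever $\gamma<1/10$. Lemma 3.1 transfers this convergence to $Z$, because its constant does not depend on $\alpha$.

**Theorem 3.7 (Memory under Anisotropic Noise).** *Let $f\in C^2(\mathbb R^D)$ and $\lambda,\sigma,T>0$. Let $Z_0$ have a Lebesgue density on $\mathbb R^{ND}$ that does not depend on $\alpha$. Then, for every $\gamma<1/10$, the anisotropic system satisfies*

$$\alpha^\gamma\,\mathcal R_T\longrightarrow0\quad\text{in probability as }\alpha\to\infty .$$

We do not expect the exponent $1/10$ to be optimal. Whether the bound of Theorem 3.5 also holds for anisotropic noise in dimension $D\ge2$ is left open.

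### 3.4 The Limit Point

To reach $T=\infty$ we need a rate of consensus that is uniform in $\alpha$. Such rates are stated in [12, Theorems 3.4 and 3.5], but we cannot use them. Their derivation moves the centering projection through a Hadamard product, which is not permitted. For instance, let $N=2$, $D=1$ and let $f$ be constant. The difference $\xi$ of the two agents then solves $d\xi=-\lambda\xi\,dt+\frac\sigma2\xi\,(dW^1+dW^2)$. Its almost sure decay rate is $\lambda+\sigma^2/4$ rather than $\lambda+\sigma^2/2$.

The following sufficient condition serves as a replacement. Put $D_*=D$ for isotropic and $D_*=1$ for anisotropic noise, and assume

$$\mu:=\lambda-e\,\sigma^2(D_*+4\ln N)>0. \tag{3.12}$$

**Lemma 3.8 (Uniform Consensus).** *Under (3.12), the agents converge almost surely to a common limit $Z_\infty$, and*

$$\mathbb E_z\operatorname{diam}(Z_T)^2+\mathbb E_z\sup_{t\ge T}\|Z_t-Z_T\|^2\le Ce^{-2\mu T}\operatorname{diam}(z)^2,$$

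*where $C=C(N,D,\lambda,\sigma)$.*

*Proof.* Let $p=4\ln N>2$ and $\Phi(z)=\sum_{n<m}\|z^n-z^m\|^p$. The difference $\xi=Z^n-Z^m$ has drift $-\lambda\xi$. Its diffusion matrix has trace at most $2\sigma^2D_*\operatorname{diam}^2$ and operator norm at most $2\sigma^2\operatorname{diam}^2$. Hence the drift of $\|\xi\|^p$ is at most

$$-p\lambda\|\xi\|^p+p\sigma^2(D_*+p-2)\,\|\xi\|^{p-2}\operatorname{diam}^2 .$$

We have $\operatorname{diam}^2\le\Phi^{2/p}\le e\operatorname{diam}^2$. Hölder's inequality gives

$$\sum_{n<m}\|z^n-z^m\|^{p-2}\le N^{4/p}\Phi^{1-2/p}=e\,\Phi^{1-2/p}.$$

So the drift of $\Phi$ is at most $-p\mu\Phi$, and

$$\mathbb E_z\operatorname{diam}(Z_t)^2\le\big(\mathbb E_z\Phi(Z_t)\big)^{2/p}\le e^{1-2\mu t}\operatorname{diam}(z)^2 .$$

All coefficients of (3.1) are bounded by $C\operatorname{diam}$. Minkowski's inequality for the drift and Doob's inequality for the martingale part now give the remaining assertions. ∎

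Definition 2.1 implies

$$\mathcal R_\infty\le\mathcal R_T+2\sup_{t\ge T}|F(Z_t)-F(Z_T)| .$$

In the setting of Theorem 3.5, put $\Lambda=2+\alpha L\operatorname{diam}(z)$. By Lemma 3.8, the supremum exceeds $1/\alpha$ with probability at most $C\Lambda^2e^{-2\mu T}$. We choose $T=C\ln(\Lambda/\varepsilon)$ to make this at most $\varepsilon/2$, and apply Theorem 3.5 with $\varepsilon/2$.

In the setting of Theorem 3.7, Lemma 3.8 shows that $\sup_t\|Z_t\|$ is bounded in probability, uniformly in $\alpha$. Since $F$ is locally Lipschitz, the supremum above tends to zero in probability as $T\to\infty$, again uniformly in $\alpha$. Together with (2.1), this proves the following result.

**Theorem 3.9 (Value of the Limit Point).** *Assume (3.12).*

*(i) In the setting of Theorem 3.5, with probability at least $1-\varepsilon$,*

$$0\le f(Z_\infty)-\inf_{t\ge0}\,\min_nf(Z_t^n)\le\mathcal R_\infty\le\frac C\alpha\ln\frac{2+\alpha L\operatorname{diam}(z)}\varepsilon,$$

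*where $C=C(N,D,\lambda,\sigma)$.*

*(ii) In the setting of Theorem 3.7, both $\mathcal R_\infty$ and $f(Z_\infty)-\inf_{t\geq 0}\min_nf(Z^n_t)$ tend to zero in probability as $\alpha\to\infty$.*

We record two consequences in which $N$ does not depend on $\alpha$.

First, let $D=1$, and let $I$ be the interval spanned by the initial agents. The two outermost agents have continuous paths and a common limit, so the closures of these paths cover $I$. With probability at least $1-\varepsilon$,

$$f(Z_\infty)\le\min_If+\frac C\alpha\ln\frac{2+\alpha L|I|}\varepsilon .$$

Thus two noisy agents minimize every Lipschitz function on the interval between them. This is a stochastic counterpart of the result of [8]. It needs no uniqueness of the minimizer, and by Theorem 2.2 it is false in this generality for $\sigma=0$.

Second, let $D$ be arbitrary, and let the agents start independently with law $\pi_0$. In either setting, for every level $c$,

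$$\limsup_{\alpha\to\infty}\ \mathbb P\big(f(Z_\infty)\ge c\big)\le\big(1-\pi_0(f<c)\big)^N .$$

A bound of this form was known for the discrete scheme that follows its best agent [5, Theorem 1.1]. Here it holds for the original dynamics (1.1). It uses only the points visited at time $0$. By Theorem 3.9, any estimate of the probability that some agent later enters a sublevel set yields a corresponding estimate for $f(Z_\infty)$.

### 3.5 Optimality of the Rate

Finally, we show that the logarithm in the bounds on the setback is necessary. Let $D=1$, $N=2$, $f(x)=|x|$ and $z=(-1,1)$, and assume (3.12). Let $\tau$ be the first time at which $F=1/2$. Before $\tau$, the agents lie on opposite sides of the origin and are more than distance $1$ apart. Lemma 3.8 thus gives $\mathbb P_z(\tau>T)\le Ce^{-2\mu T}$.

Consider first the driftless process, that is, (3.4) with $c_n=0$. At each point its generator is a multiple of $w_2^2\partial_1^2+w_1^2\partial_2^2$. Put

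$$H=\frac1{w_1^2+w_2^2},\qquad\text{so that}\qquad\tfrac12e^{2\alpha F}\le H\le e^{2\alpha F}.$$

While both agents are away from the origin,

$$\partial_1^2H=4\alpha^2w_1^2(w_1^2-w_2^2)H^3,\qquad\partial_2^2H=4\alpha^2w_2^2(w_2^2-w_1^2)H^3 .$$

So $H$ is a local martingale up to $\tau$. By the Dambis–Dubins–Schwarz theorem, it is a time change of a Brownian motion started at $H_0=\frac12e^{2\alpha}$.

If $\tau\le T$, then $H_\tau\le e^\alpha$. Hence $H$ has passed through all the levels $\ell_j=e^{-j}H_0$ with $0\le j\le J:=\lfloor\alpha\rfloor-1$. After first hitting $\ell_j$, the Brownian motion reaches $\alpha^{3/4}\ell_j$ before $\ell_{j+1}$ with probability

$$\frac{1-e^{-1}}{\alpha^{3/4}-e^{-1}}\ge\tfrac12\alpha^{-3/4},$$

and these events are independent for different $j$. Each such excursion raises $2\alpha F$ by at least $\frac34\ln\alpha-\ln2$. For large $\alpha$, the driftless process therefore satisfies

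$$\mathbb P\Big(\tau\le T,\ \mathcal R_T<\frac{\ln\alpha}{3\alpha}\Big)\le\big(1-\tfrac12\alpha^{-3/4}\big)^J\longrightarrow0 .$$

By Lemma 3.1, the probability of this event also tends to zero for $Z$. Combining this with the bound on $\mathbb P_z(\tau>T)$ gives our last result.

**Theorem 3.10 (Optimality of the Rate).** *Let $D=1$, $N=2$, $f(x)=|x|$ and $z=(-1,1)$, and assume (3.12). Then, for every $T>0$,*

$$\liminf_{\alpha\to\infty}\ \mathbb P_z\Big(\mathcal R_T\ge\frac{\ln\alpha}{3\alpha}\Big)\ge1-Ce^{-2\mu T}.$$

*In particular, the order $\ln\alpha/\alpha$ of the setback in Theorems 3.5 and 3.9(i) cannot be improved.*
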